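# Constraint Propagation without Stored Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint propagation algorithms with the best worst-case time bounds, from `AC-4` and `PC-4` onwards, store information about supports. Those that do not, such as `AC-3` and `PC-8`, are slower by a factor of the domain size $d$. We show that this trade-off is unnecessary.

For $n$ variables and $e$ constraints, a single generic algorithm establishes arc consistency in expected time $O(ed^2)$ with $O(nd)$ bits of working memory, and path consistency in expected time $O(n^3d^3)$ with $O(n^2d^2)$ bits. It is randomized but never errs. In both cases the memory is within a constant factor of the size of the result, and for arc consistency the expected number of constraint checks is optimal. We obtain corresponding results for hyper-arc consistency with fixed arity, strong $k$-consistency with fixed $k$, and singleton arc consistency. A deterministic variant loses a factor of $\log d$. For path consistency it loses nothing if word operations are used.

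## 1 Introduction

Most constraint propagation algorithms repeat one step: a value, or a tuple of values, is removed because it has no support left. Their efficiency depends on how they discover that a last support has disappeared.

Two methods have been in use for decades. The algorithms `AC-3` and `PC-2` of Mackworth [18], and `PC-8` of Chmeiss and Jégou [9], search for supports afresh. They need little memory but repeat their work. The algorithms `AC-4` of Mohr and Henderson [20] and `PC-4` of Han and Lee [14] avoid the repetition by recording supports. Bessière [5], Singh [22] and Bessière, Régin, Yap and Zhang [7] reduced these records to a constant number of words per value and constraint, or per pair of values and third variable. This can still exceed the size of the result by a factor of $n$ or more.

The division is visible in the framework of Apt [2, 3]. There `AC-3` and `PC-2` are instances of a generic iteration algorithm, in which an *update* function decides which functions have to be applied again. Apt identifies the smallest admissible update, which returns just the functions that have ceased to be at a fixpoint, and sets it aside as too expensive to compute. He also leaves `AC-4`, `PC-4` and the `GAC-4` algorithm of Mohr and Masini [21] outside the framework, because they work on an enlarged problem.

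We prove that the smallest update can be computed within the time bounds of these algorithms, using a constant number of bits per removable item. The table lists the consequences. Here $n$ is the number of variables, $e$ the number of constraints and $d\ge2$ the largest domain size. Each entry gives time and memory up to constant factors.

| Notion | Known, small memory (words) | Known, fast (words) | Here (expected time; bits) |
|---|---|---|---|
| arc consistency | $ed^3$; $e+nd$ [18, 19] | $ed^2$; $ed$ [5, 7] | $ed^2$; $nd$ |
| hyper-arc consistency, fixed arity $r$ | $ed^{r+1}$; $e+nd$ | $ed^r$; $ed$ [7] | $ed^r$; $nd$ |
| path consistency | $n^3d^4$; $n^2d^2$ [9] | $n^3d^3$; $n^3d^2$ [22, 7] | $n^3d^3$; $n^2d^2$ |
| singleton arc consistency | $end^4$; $n^2d^2$ [6] | $end^3$; $end^2$ [6] | $end^3$; $n^2d^2$ |

For fixed $k$ we also attain, in expectation, the $O(n^kd^k)$ time bound of Cooper [10] for strong $k$-consistency, with $O(n^{k-1}d^{k-1})$ bits. To our knowledge these time bounds were not known with such memory, even when it is counted in words.

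We use a random access machine whose words have logarithmic length and which can draw a random word in one step. The input is read-only and a constraint check takes one step. The memory bounds exclude the input and a constant number of registers. Expectations refer only to the algorithm's own coins, and all bounds hold for every input.

The idea is as follows. When a support is removed, a good place to look for another one is among the values that will be removed *next*. Searching in the order of future removals would cost only $O(d)$ checks in total per value and constraint, without any pointers. This order is unknown. However, it is the same for all the constraints on a variable, so it can be learned once for all of them.

The learning step uses known tools. The doubling of weights comes from the Winnow algorithm of Littlestone [17] and its version for moving targets by Auer and Warmuth [4]. Alon et al. [1] use such weights for online covering. Training on a random fraction of the examples is the device of label efficient prediction, see Cesa-Bianchi, Lugosi and Stoltz [8]. Learning a good order of tests is studied by Streeter and Golovin [23]. What we need in addition is a learner that fits into $O(d)$ bits and has total overhead $O(d^2)$. Within constraint propagation, the order of the search for supports was exploited by Likitvivatanavong et al. [16] and Gent [12]. These methods, like the residues of Lecoutre and Hemery [15], keep a pointer for each value and constraint.

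We first work in an abstract setting and then specialize. Section 2 presents a generic algorithm that depends on a search procedure. Section 3 supplies a deterministic search that loses a logarithmic factor, and Section 4 removes this factor. Sections 5 to 8 derive the specific algorithms. Section 9 extends the deterministic bound to all local consistency notions given by a fixed positive first-order condition, and Section 10 lists open problems.

## 2 A Generic Algorithm

**Definition 1.** A *support system* consists of the following.

- A set $F$ of $N$ *facts* and an initial set $A_0\subseteq F$.
- A collection of $\Lambda$ *lines*. Each line is a sequence of at most $d$ different facts.
- A collection of *rules*. A rule $\rho$ has a fact $head(\rho)$ and a family of subsets of $F$, called its *supports*. It is *attached* to one or more lines. Every support of $\rho$ meets each of these lines and is included in their union.

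We write $R$ for the number of pairs $(\rho,\ell)$ with $\rho$ attached to $\ell$. A rule is *supported in* $A$ if one of its supports is included in $A$. A set $A\subseteq A_0$ is *closed* if every rule whose head lies in $A$ is supported in $A$. □

A union of closed sets is closed, so there is a largest closed set $A^*$. Our task is to compute it.

In the terms of [2], each rule defines the function that removes $head(\rho)$ from $A$ when $\rho$ is not supported in $A$. These functions are monotonic and inflationary with respect to $\supseteq$, and $A^*$ is their least common fixpoint.

The supports are never listed. We access them through the following notion.

**Definition 2.** Let $\rho$ be attached to $\ell$. The set of *witnesses* is
$$W(\rho,\ell,A):=\{b\in\ell\mid b\in\sigma\subseteq A\text{ for some support }\sigma\text{ of }\rho\}.$$
A *test* decides whether a given fact of $\ell$ belongs to $W(\rho,\ell,A)$. □

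The next lemma is immediate from the definitions.

**Lemma 1 (Witness).**

(i) $W(\rho,\ell,A)\subseteq A$, and $B\subseteq A$ implies $W(\rho,\ell,B)\subseteq W(\rho,\ell,A)$.

(ii) $\rho$ is supported in $A$ iff $W(\rho,\ell,A)\neq\emptyset$.

(iii) If $\rho$ is supported in $A\cup\{b\}$ but not in $A$, then $b\in W(\rho,\ell,A\cup\{b\})$ for some line $\ell$ to which $\rho$ is attached. □

We assume that the lines through a fact (with its positions in them) and the rules attached to a line (with their heads) can be enumerated from the input in constant time per item. These enumerations, and the tests, should need only a constant number of registers. All our applications have these properties.

In the algorithm below, $search(\rho,\ell,b)$ uses tests to decide, always correctly, whether $W(\rho,\ell,A)\ne\emptyset$.

**Support Propagation Algorithm (`SP`)**

```
A := A₀;
G := {head(ρ) ∈ A | ρ is not supported in A};
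while G ≠ ∅ do
    choose b ∈ G;
    G := G − {b};  A := A − {b};
    for each line ℓ through b and each rule ρ attached to ℓ do
        if b ∈ W(ρ, ℓ, A ∪ {b}) then
            if not search(ρ, ℓ, b) and head(ρ) ∈ A then
                G := G ∪ {head(ρ)}
            fi
        fi
    od
od
```

The **for** loop finds exactly the functions that were at a fixpoint before the removal of $b$ and are not afterwards. So it computes the smallest update of [2], with each function represented by its head. The choice of $b$ is deterministic and is specified in the next proof.

**Theorem 1 (`SP`).** The `SP` algorithm terminates with $A=A^*$. Apart from the calls of *search*, it uses $O(Rd)$ tests, $O(N+\Lambda d+Rd)$ other steps and $O(N)$ bits.

**Proof.** The **while** loop has the invariant
$$A^*\subseteq A\quad\text{and}\quad G=\{head(\rho)\in A\mid \rho\text{ is not supported in }A\}.$$
Indeed, a chosen $b$ is the head of a rule that is not supported in $A$, and hence not in $A^*$. So $b\notin A^*$. The equation for $G$ is preserved by parts (ii) and (iii) of the Witness Lemma 1.

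Each iteration removes a fact from $A$, so the algorithm terminates. Then $G=\emptyset$, so $A$ is closed and equals $A^*$.

The initialization takes $O(Rd)$ tests. In the loop each pair $(\rho,\ell)$ is visited at most once for each fact of $\ell$.

We keep $A$ and $G$ as bit vectors. The vector of $G$ is cut into blocks of about $\frac12\log_2N$ bits, and the indices of its nonempty blocks are kept on a stack. We choose the first element of the top block by table lookup. The stack and the table take $O(N)$ bits, and each operation takes constant time. (This is a simple choice dictionary, see Hagerup and Kammer [13].) □

We now isolate what a search procedure can rely on. Fix a line $\ell$ to which $M$ rules are attached. By adding dummy positions that are never witnesses, and increasing $d$ by a factor of at most 4, we may assume that $\ell$ has exactly $d=4^h$ positions, where $h\ge1$. We identify the facts of $\ell$ with their positions.

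Number the positions by a bijection $\tau$ onto $[1..d]$ in the order in which `SP` removes them. Positions that it never removes come last, in a fixed order. For a call $search(\rho,\ell,b)$ we call $\rho$ its *owner*, $b$ its *trigger*, and the current $S:=W(\rho,\ell,A)$ its *set*. Let $T_\rho$ consist of the triggers of all calls on $\ell$ owned by $\rho$ during the whole execution.

The calls on $\ell$ occur in nondecreasing order of $\tau(b)$, and there is at most one for each owner and trigger. So there are at most $Md$ of them.

**Lemma 2 (Foresight).**

(i) The order $\tau$ and the sequence of calls, with their owners, triggers and sets, do not depend on how *search* is implemented. In particular they do not depend on its random choices.

(ii) The set of a call with owner $\rho$ and trigger $b$ contains every $c\in T_\rho$ with $\tau(c)>\tau(b)$.

**Proof.** (i) The changes of $A$ and $G$ depend only on the truth values returned, and these are always correct.

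(ii) Let $A$ be the current set of facts at the call, and let $B$ be the set just before the removal of $c$. Then $B\subseteq A$, and $c\in W(\rho,\ell,B)$ because $c\in T_\rho$. Now apply the Witness Lemma 1(i). □

## 3 A Deterministic Search Algorithm

For $0\le i\le\log_2d$ divide the line into *$i$-blocks* of $2^i$ consecutive positions. Two $i$-blocks that form an $(i+1)$-block are *siblings*. We search outwards from the trigger $b$.

**Sibling Search Algorithm (`SIB`)**

```
for i := 0 to log₂ d − 1 do
    test all positions in the sibling of the i-block of b;
    if one of them is in S then return true fi
od;
return false
```

**Lemma 3 (Sibling).** The `SIB` algorithm is correct. On each line, at most $d/2^i$ calls with a given owner reach stage $i$. Hence the calls of one owner make at most $d\log_2d$ tests together.

**Proof.** The tested blocks cover all positions except $b$, and $b\notin S$. This proves correctness.

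If a call owned by $\rho$ reaches stage $i$, then $S$ misses the $i$-block of $b$. By the Foresight Lemma 2(ii), $b$ is then the $\tau$-last element of $T_\rho$ in this block. So there is at most one such call per $i$-block, and it makes $2^i$ tests at this stage. □

**Corollary 1 (`SIB`).** With the `SIB` search, the `SP` algorithm computes $A^*$ deterministically with $O(Rd\log d)$ tests, $O(N+\Lambda d+Rd\log d)$ other steps and $O(N)$ bits. □

To remove the logarithm, the search has to remember something.

**Note 1 (Forgetful Search).** Suppose that a correct, possibly randomized, search knows the removals made so far but keeps no information from the tests of earlier calls. Then for some order of removals it makes $\Omega(d\log d)$ tests in expectation for a single owner.

**Proof.** Choose $\tau$ uniformly at random, and let the witnesses be those of the first $d/2$ positions in this order that have not yet been removed. When $s\ge1$ witnesses remain, they form, given the past removals, a uniformly random $s$-subset of the $d/2+s$ remaining positions. A correct search has to find one of them. This takes at least $(d/2+s+1)/(s+1)$ tests on average. Summing over $s<d/2$ gives the bound. □

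## 4 An Improvement: the `LEARN` Algorithm

If $\tau$ were known, we could test the positions after the trigger in the order $\tau$. By the Foresight Lemma 2 each call would stop, at the latest, at the next trigger of its owner. So each owner would need at most $d$ tests in total. We now imitate this search by a data structure that is shared by all the rules attached to the line.

The structure has *levels* $j\in[1..h]$. Put
$$g_j:=2^j,\qquad L_j:=d/4^j,\qquad\text{so that }\ g_j^2L_j=d.$$
Level $j$ holds the following data.

- A *sample* $Z_j$ that contains one position from each $j$-block. These positions are chosen uniformly and independently at the start and never change. So $|Z_j|=g_jL_j$.
- A *weight* $w_j(z)$ for each $z\in Z_j$. It is a power of two and initially equals 1. We write $w_j(S)$ for the total weight of $S\cap Z_j$.
- A *table* determined by the weights. Divide $Z_j$ into $L_j$ *bins* of $g_j$ consecutive elements, and give each $z$ exactly $w_j(z)$ *tickets*. The tickets of each bin are written into *rows* of $g_j$ slots. The last row of each bin is filled up with blanks.
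- A counter, modulo $L_j$, of the promotions defined below.

**Learning Search Algorithm (`LEARN`)**

```
for j := h to 1 by −1 do
    with probability 1/g_j do                        (training)
        compute w_j(S) by testing all elements of Z_j;
        if w_j(S) ≤ g_j then
            double w_j(z) for all z ∈ S ∩ Z_j;       (promotion)
            if the number of promotions at level j
               is now a multiple of L_j then
                halve all weights w_j(z) > 1         (halving)
            fi;
            rebuild the table of level j
        fi
    od;
    repeat three times                               (probing)
        choose a random slot in each row of the table of level j;
        if one of them holds a ticket of an element of S
        then return true fi
od;
test all positions and return whether one of them is in S
```

The answer is correct whatever the coins are. We regard the last line as level 0 and put $L_0:=d$. A call that reaches a level $j\ge1$ is *light* there if $w_j(S)\le g_j$ on arrival, and *heavy* otherwise. When a level is fixed we omit the index $j$.

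**Lemma 4 (Weight).**

(i) At all times each weight at level $j$ is at most $2g_j$, and the sum of these weights is at most $3g_jL_j$.

(ii) A visit to level $j$ takes $O(L_j)$ tests and other steps in expectation.

(iii) A call that is heavy at level $j$ passes to level $j-1$ with probability at most $1/8$.

(iv) The data of all levels take $O(d)$ bits and can be initialized in $O(d)$ steps.

**Proof.** (i) A weight is doubled only when it is at most $g$. Consider the excess $\sum_z(w(z)-1)$. A promotion increases it by $w(S)\le g$, and a halving reduces it to at most half of its value. The excess starts at 0, and a halving follows every $L$-th promotion. By induction the excess is at most $gL$ after each halving and at most $2gL$ at all times. Adding $|Z|=gL$ gives the claim.

(ii) By (i) the table has at most $3L+L$ rows, so probing costs $O(L)$. Training costs $O(gL)$ and happens with probability $1/g$. For the doubling we test the elements of $Z$ a second time, so no test results need to be stored.

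(iii) Let $s_i$ be the number of tickets of elements of $S$ in row $i$. A heavy call changes no weights. So one round of probing fails with probability
$$\prod_i(1-s_i/g)\le\exp(-w(S)/g)<\exp(-1).$$
Three rounds fail with probability less than $\exp(-3)<1/8$.

(iv) An element of $Z_j$ is stored as its $j$-bit offset in its block, and its weight as an exponent in $[0..j+1]$. A slot holds a $j$-bit offset within a bin and one bit that marks blanks. One more bit per row marks the first row of each bin. Since probing goes through the rows in order, it always knows the current bin and decodes a slot in constant time.

Including the counter, level $j$ thus has $O(d/2^j)$ fields and takes $O(jd/2^j)$ bits. Both bounds sum to $O(d)$ over all levels. □

It remains to bound the number of light calls. Consider a call with trigger $b$ and set $S$. Let $X_j$ consist of the first $\lfloor L_j/2\rfloor$ elements of $Z_j$ that come after $b$ in the order $\tau$, or of all of them if there are fewer. We say that the call is *bad* at level $j$ if $S\cap X_j=\emptyset$. This notion applies whether or not the call reaches level $j$. By the Foresight Lemma 2(i), the only random object on which it depends is $Z_j$.

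Let $light_j$ and $bad_j$ be the numbers of calls that are light, respectively bad, at level $j$.

**Lemma 5 (Learning).** For $j\in[1..h]$,
$$\mathbb E[light_j]\le 2\,\mathbb E[bad_j]+2(j+1)d.$$

**Proof.** Let $P$ be the number of promotions at level $j$, and let $P'$ be the number of those made by bad calls. Each of the other $P-P'$ promotions doubles the weight of some element of the current set $X$.

Fix $z\in Z$. We have $z\in X$ iff $\tau(b)<\tau(z)$ and fewer than $\lfloor L/2\rfloor$ elements $z'\in Z$ satisfy $\tau(b)<\tau(z')<\tau(z)$. Since $\tau(b)$ never decreases, the calls with $z\in X$ are consecutive.

During these calls $\log_2w(z)$ stays in $[0..j+1]$. It rises by one at each doubling and falls by at most one at each halving. So the number of doublings of $w(z)$ during these calls is at most $j+1$ plus the number of halvings during these calls.

Now sum over $z\in Z$. There are at most $P/L$ halvings, and each is counted for at most $L/2$ elements $z$. Hence
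$$P-P'\le (j+1)gL+P/2,\qquad\text{that is,}\qquad P\le2P'+2(j+1)gL.$$

A call makes a promotion exactly when it is light and its training coin succeeds. This coin is independent of $Z$ and of everything that happened before. Therefore $\mathbb E[P]=\mathbb E[light_j]/g$ and $\mathbb E[P']\le\mathbb E[bad_j]/g$. Take expectations in the last inequality, multiply by $g$ and use $g^2L=d$. □

The next lemma is where the logarithm disappears: it bounds the contribution of all levels together. Put
$$\Delta_j:=\frac{d}{4g_j}=\frac{g_jL_j}{4},\qquad\text{so that }\ \Delta_{j+1}=\Delta_j/2.$$

**Lemma 6 (Window).** Let $T\subseteq[1..d]$. For $t\in T$ let $c_j(t)$ be the number of elements of $T$ in the real interval $(t,t+\Delta_j]$. Then
$$\sum_{t\in T}\sum_{j=1}^hL_j\exp(-c_j(t)/g_j)\le23d.$$

**Proof.** Fix an integer $m\ge1$ and call a pair $(t,j)$ *$m$-sparse* if $c_j(t)<mg_j$. Associate with it the interval
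$$I(t,j):=(t+\Delta_j/2,\ t+\Delta_j].$$
This interval has length $g_jL_j/8$ and lies in $(0,9d/8]$.

Consider a real $x$ and the $m$-sparse pairs whose intervals contain $x$. We claim that the sum of $1/g_j$ over these pairs is at most $m$.

For such a pair, $x-t\in(\Delta_j/2,\Delta_j]$. So $t$ determines $j$, and a larger $t$ gives a larger or equal $j$. If there are such pairs, let $(t_0,j_0)$ be the one with the least $t$. Then each of them satisfies $j\ge j_0$ and
$$t_0\le t<x\le t_0+\Delta_{j_0}.$$
So there are at most $c_{j_0}(t_0)+1\le mg_{j_0}$ pairs, and each contributes at most $1/g_{j_0}$. This proves the claim.

Integrating the claim over $x$ gives
$$\sum_{(t,j)\ m\text{-sparse}}L_j\ \le\ 8\cdot m\cdot\frac{9d}{8}=9md.$$

Every pair $(t,j)$ is $m$-sparse for $m:=\lfloor c_j(t)/g_j\rfloor+1$, and for this $m$ we have $\exp(-c_j(t)/g_j)\le\exp(1-m)$. So the sum in the lemma is at most
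$$9d\sum_{m\ge1}m\exp(1-m)=\frac{9d}{(1-\exp(-1))^2}<23d.\qquad\Box$$

**Lemma 7 (Bad Calls).** $\sum_{j=1}^hL_j\,\mathbb E[bad_j]=O(Md)$.

**Proof.** Fix an owner $\rho$ and use the notation of the Window Lemma 6 for $T:=\tau(T_\rho)$. Consider a level $j$ and a call of $\rho$ with trigger $b$. Put
$$t:=\tau(b),\qquad V:=\{c\mid t<\tau(c)\le t+\Delta_j\},\qquad Y:=|V\cap Z_j|.$$
By the Foresight Lemma 2, the sets $V$ and $T_\rho$ are not random, and the $c_j(t)$ elements of $V\cap T_\rho$ all belong to $S$. If $Y\le L_j/2$, then $V\cap Z_j\subseteq X_j$. So the call can be bad only if $Z_j$ misses $V\cap T_\rho$ or $Y>L_j/2$.

The choices in different blocks are independent. Hence the first event has probability
$$\prod_{B}\bigl(1-|B\cap V\cap T_\rho|/g_j\bigr)\le\exp(-c_j(t)/g_j),$$
where $B$ ranges over the $j$-blocks.

Next, $Y$ is a sum of independent indicators, one for each block, and its mean is $|V|/g_j\le L_j/4$. So $\mathbb E[2^Y]\le\exp(L_j/4)$. By Markov's inequality the second event has probability at most
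$$\exp(L_j/4)\,2^{-L_j/2}\le0.91^{L_j}.$$

Multiply both bounds by $L_j$ and sum over the levels and over the at most $d$ calls of $\rho$. By the Window Lemma 6 the result is at most
$$23d+d\sum_{L\ge1}L\cdot0.91^L=O(d).$$
It remains to sum over the $M$ owners. □

We can now prove the main result.

**Theorem 2 (`LEARN`).** With the `LEARN` search, the `SP` algorithm always computes $A^*$ and uses $O(N+\Lambda d)$ bits. In expectation it makes $O(Rd+\Lambda d^2)$ tests and $O(N+Rd+\Lambda d^2)$ other steps.

**Proof.** Consider one line. Let $v_j$ be the expected number of calls that reach level $j$, and put $K:=\sum_{j=0}^hL_jv_j$. By the Weight Lemma 4(ii), the calls on this line have expected cost $O(K)$.

We have $L_h=1$ and $v_h\le Md$. For $j\ge1$ we have $L_{j-1}=4L_j$ and, by the Weight Lemma 4(iii),
$$v_{j-1}\le\mathbb E[light_j]+v_j/8.$$
Consequently
$$K\le Md+4\sum_{j=1}^hL_j\,\mathbb E[light_j]+K/2.$$
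The Learning Lemma 5 and the Bad Calls Lemma 7 now give
$$K\le2Md+16\sum_{j=1}^hL_j\,\mathbb E[bad_j]+16d^2\sum_{j\ge1}\frac{j+1}{4^j}=O(Md+d^2).$$

The numbers $M$ of all lines add up to $R$. The theorem follows from the `SP` Theorem 1 and the Weight Lemma 4(iv). □

## 5 A Hyper-arc Consistency Algorithm

We now turn to constraint satisfaction problems (CSPs). Each variable $x$ has a domain $D_x$ of at most $d$ numbered values, and each constraint is on a sequence of different variables. We assume that every variable occurs in some constraint, and that the input lists the constraints of each variable.

A CSP is *hyper-arc consistent* if, for each constraint, every value of each of its variables occurs in an allowed tuple whose values all lie in the current domains. For binary constraints this is *arc consistency*.

We use the following support system.

- The facts are the pairs $(x,a)$ with $a\in D_x$. Those that satisfy the unary constraints form $A_0$.
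- The line $\ell_x$ consists of the facts of the variable $x$.
- For each constraint $C$ of arity at least two, each variable $x$ of $C$ and each $a\in D_x$ there is a rule with head $(x,a)$. It is attached to the lines of the other variables of $C$. Each $t\in C$ with $t[x]=a$ gives the support $\{(y,t[y])\mid y\ne x\text{ is a variable of }C\}$.

The closed sets are precisely the hyper-arc consistent choices of subdomains.

**Theorem 3 (Hyper-arc Consistency).** Fix $r\ge2$. For a CSP whose constraints have arity at most $r$, the largest hyper-arc consistent subdomains can be computed with $O(nd)$ bits in expected time $O(ed^r)$, or deterministically in time $O(ed^r\log d)$.

**Proof.** We have $N\le nd$, $\Lambda=n\le re$ and $R\le r(r-1)ed$. A test fixes the values of two variables of a constraint and tries the at most $d^{r-2}$ choices for the others. Apply the `LEARN` Theorem 2 and the `SIB` Corollary 1. □

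The usual lower bound for arc consistency [20] also holds for randomized algorithms, so the expected time is optimal.

**Note 2 (Optimality).** Suppose that an algorithm always computes the largest hyper-arc consistent subdomains and accesses the constraints only through checks. Then, for any $e$ scopes of arity $r$, it makes $\Omega(ed^r)$ checks in expectation on some CSP with these scopes.

**Proof.** Let all domains have size $d$. In each constraint allow all tuples that begin with the first value of the first variable. For each other value of that variable allow exactly one tuple, chosen uniformly and independently. This CSP is hyper-arc consistent.

The algorithm has to check each of the $e(d-1)$ random tuples, because forbidding any one of them changes the answer. Finding one takes at least $d^{r-1}/2$ checks on average among the tuples with the same first value. □

## 6 A Path Consistency Algorithm

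Consider a CSP with only binary constraints, exactly one on each pair of variables. It is *path consistent* if every allowed pair of values extends to each third variable by a value compatible with both.

- The facts are the sets $\{(x,a),(y,b)\}$ with $x\ne y$. The allowed pairs form $A_0$.
- The line $\ell(x,a,y)$ consists of the facts $\{(x,a),(y,b)\}$ for $b\in D_y$, in the order of $D_y$.
- For each fact $\{(x,a),(z,c)\}$ and each third variable $y$ there is a rule with this fact as its head. It is attached to $\ell(x,a,y)$ and $\ell(z,c,y)$. Each $b\in D_y$ gives the support formed by the two facts $\{(x,a),(y,b)\}$ and $\{(z,c),(y,b)\}$.

The closed sets are precisely the path consistent choices of subconstraints.

**Theorem 4 (Path Consistency).** The largest path consistent subconstraints can be computed with $O(n^2d^2)$ bits in either of the following ways:

(i) in expected time $O(n^3d^3)$, inspecting the constraints one pair of values at a time;

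(ii) deterministically in time $O(n^3d^3)$, using Boolean operations on words.

**Proof.** (i) We have $N=O(n^2d^2)$, $\Lambda=O(n^2d)$ and $R=O(n^3d^2)$, and a test reads two bits. Apply the `LEARN` Theorem 2.

(ii) Use the `SIB` search and keep a bit vector for each line, so that each fact is stored twice. The witnesses of a rule are given by the conjunction of the vectors of its two lines. With words of length $\omega\ge\log_2d$, stage $i$ therefore takes $O(1+2^i/\omega)$ steps. By the Sibling Lemma 3 the total cost for one rule and one line is of the order
$$\sum_{i<\log_2d}\frac d{2^i}\Bigl(1+\frac{2^i}\omega\Bigr)\le2d+\frac{d\log_2d}{\omega}\le3d.$$
Now apply the `SP` Theorem 1. □

## 7 A Strong $k$-consistency Algorithm

Fix $k\ge2$ and let $n\ge k$. We assume that there is at most one constraint on each set of variables and that it can be located in constant time. A *partial solution* is an assignment to some variables that satisfies all the constraints lying within them.

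A family of partial solutions on at most $k$ variables is *strongly $k$-consistent* if it is closed under restriction and each member on fewer than $k$ variables extends, within the family, to any further variable. We represent the largest such family by its members on $k-1$ variables.

- The facts are the assignments to exactly $k-1$ variables. The partial solutions among them form $A_0$.
- For an assignment $\gamma$ to $k-2$ variables and a further variable $y$, the line $\ell(\gamma,y)$ consists of the extensions of $\gamma$ to $y$.
- For a fact $\alpha$ and a further variable $y$ there is a rule with head $\alpha$. It is attached to the $k-1$ lines $\ell(\gamma,y)$ with $\gamma\subset\alpha$. Each $b$ for which $\alpha\cup\{(y,b)\}$ is a partial solution gives the support formed by the $k-1$ facts $\gamma\cup\{(y,b)\}$.

**Theorem 5 (Strong $k$-consistency).** For fixed $k$, the largest strongly $k$-consistent family, in the above representation, can be computed with $O(n^{k-1}d^{k-1})$ bits in expected time $O(n^kd^k)$, or deterministically in time $O(n^kd^k\log d)$.

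**Proof.** Consider the partial solutions $\beta$ on $k$ variables all of whose restrictions to $k-1$ variables lie in $A^*$. Let $H$ consist of these $\beta$ and all their restrictions. Since $A^*$ is closed, each of its elements extends to any further variable by such a $\beta$. So the members of $H$ on $k-1$ variables are exactly the elements of $A^*$.

Let $\gamma$ be a proper restriction of such a $\beta$, and let $y$ be a variable outside $\gamma$. If $\beta$ assigns $y$, then $\gamma$ extends to $y$ within $H$. Otherwise choose $\alpha\in A^*$ with $\gamma\subseteq\alpha\subset\beta$ and extend $\alpha$ to $y$. So $H$ is strongly $k$-consistent.

In any strongly $k$-consistent family the members on $k-1$ variables form a closed set, and every member extends to one on $k$ variables. So each such family is included in $H$.

Finally, $N=O(n^{k-1}d^{k-1})$, $\Lambda=O(n^{k-1}d^{k-2})$ and $R=O(n^kd^{k-1})$, and a test takes constant time. Apply the `LEARN` Theorem 2 and the `SIB` Corollary 1. □

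## 8 A Singleton Arc Consistency Algorithm

Consider a CSP with binary constraints, and let $u,v$ range over the pairs $(x,a)$ with $a\in D_x$. A set $U$ of such pairs is *singleton arc consistent* (see Debruyne and Bessière [11]) if each $u=(x,a)\in U$ has an arc consistent subset $U_u\subseteq U$ that contains a pair for every variable and whose only pair for $x$ is $u$.

As in Bessière and Debruyne [6], we keep a copy of the domains for each $u$. The facts are the pairs $(u,v)$. Such a fact is in $A_0$ if $v=u$ or if $u$ and $v$ concern different variables. The line $\ell(u,y)$ consists of the facts $(u,(y,b))$ for $b\in D_y$. There are three kinds of rules.

- For each $u$ we take the rules of Section 5 on the copy formed by the facts $(u,v)$.
- For each $u$ and each $v=(y,b)$ there is a rule with head $(u,v)$ and the single support $\{(v,v)\}$. It is attached to $\ell(v,y)$.
- For each $u$ and each $y$ there is a rule with head $(u,u)$ whose supports are the one-element subsets of $\ell(u,y)$. It is attached to this line.

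**Theorem 6 (Singleton Arc Consistency).** For a CSP with binary constraints, the largest singleton arc consistent set can be computed with $O(n^2d^2)$ bits in expected time $O(end^3)$, or deterministically in time $O(end^3\log d)$.

**Proof.** If $A$ is closed, then $U:=\{u\mid(u,u)\in A\}$ is singleton arc consistent, with $U_u:=\{v\mid(u,v)\in A\}$. Indeed, the three kinds of rules ensure, in turn, that $U_u$ is arc consistent, is included in $U$, and has a pair for every variable. By the choice of $A_0$, its only pair for the variable of $u$ is $u$.

Conversely, if $U$ is singleton arc consistent, then $\{(u,v)\mid u\in U,\ v\in U_u\}$ is closed. So the required set is $\{u\mid(u,u)\in A^*\}$.

We have $N\le n^2d^2$, $\Lambda\le n^2d$ and $R=O(end^2+n^2d^2)$, and a test takes constant time. Since $n\le2e$, the bounds follow from the `LEARN` Theorem 2 and the `SIB` Corollary 1. □

## 9 Arbitrary Positive Conditions

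Some local consistency notions ask for supports that in turn have supports. An example is max-restricted path consistency [11]. The idea of Section 3 extends to such nested conditions.

Fix a first-order formula $\varphi(\bar x)$, possibly with several sorts. It may use input relations, each of which can be checked in constant time, and a relation symbol $Q$ that occurs only positively. The facts are the $N$ possible values of $\bar x$. We look for the largest set $Q$ of facts such that $\varphi(\bar a)$ holds for all $\bar a\in Q$.

Push the negations to the atoms. For each fact $\bar a$ expand $\varphi(\bar a)$ into a Boolean formula, by replacing each quantifier with a balanced binary tree of conjunctions or disjunctions over the dyadic intervals of its range. Let $E$ be the total size of these formulas. If there is one sort of size $m$, the arity of $Q$ is $s$ and the quantifier rank of $\varphi$ is $q$, then $N=m^s$ and $E=O(m^{s+q})$.

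**Theorem 7 (Positive Conditions).** For fixed $\varphi$, the largest such set $Q$ can be computed deterministically in time $O(E\log E)$ with $O(N)$ bits.

**Proof.** The expanded formulas are monotone and have depth $O(\log E)$. Their leaves are facts or constants. We do not store these formulas. A node is addressed by a subformula of $\varphi$, the values of the variables in whose scope it lies and, for a quantifier, a dyadic interval. With a constant number of registers we can therefore:

- move to the parent or sibling of a node in constant time;
- enumerate the leaves labelled by a given fact, in a fixed lexicographic order of addresses and in constant time per leaf;
- evaluate the subtree of a node by nested loops, in time linear in its size.

We proceed as in `SP`, with all facts initially in $A$ and with $G$ holding the facts of $A$ whose formulas are false. When $b$ is removed, we turn the leaves labelled $b$ to false one at a time, in the fixed order. The address of the current leaf tells which of them are already false.

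After each such change we climb towards the root. At a node that has just become false we evaluate its sibling. The parent has just become false iff it is a disjunction and the sibling is false, or it is a conjunction and the sibling is true. In these cases we continue from the parent, and otherwise we stop. If the root of $\varphi(\bar a)$ becomes false and $\bar a\in A$, we add $\bar a$ to $G$. Correctness follows as in the `SP` Theorem 1.

Each node becomes false at most once, so each subtree is evaluated as a sibling at most once. The subtrees at any one depth have total size at most $E$. This gives the time bound. □

## 10 Conclusions

We showed that the time bounds of `AC-4`, `PC-4` and, for fixed arity, `GAC-4` can be met in expectation without any record of supports. It suffices to iterate on the domains or constraints themselves, with the smallest update function and a constant number of auxiliary bits per value or pair of values. These bits affect only the running time. So they need not be restored on backtracking to keep the algorithm correct, although we have proved no time bound across backtracks.

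Our results are asymptotic, and we have not compared the algorithms experimentally. Optimality of the time bound was proved only for arc and hyper-arc consistency, when the constraints are accessed through checks.

Several questions remain. First, can a deterministic algorithm establish arc consistency with $O(ed^2)$ checks and $O(nd)$ bits? Second, can the logarithm in the Positive Conditions Theorem 7 be removed? The argument of Section 4 does not apply directly, because the inner nodes of different formulas need not become false in a common order. Finally, for singleton arc consistency our memory bound is quadratic in the size of the result. We do not know whether time $O(end^3)$ can be reached with less.
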